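\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\thd}{d_{\mathsf{tH}}}
\newcommand{\Psd}{\Phi_{\mathsf{sd}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\homog}{homog}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Self-polar polyhedral approximations of optimal size via homogenization}
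\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed convex set in $\R^n$ is self-polar if it is the negative of its polar. Its homogenization is then a self-dual cone. We determine how large a polyhedral approximation has to be in order to retain this symmetry. Every self-polar set, bounded or not, has a homogeneous $\delta$-approximation that is exactly self-polar and has $O(\delta^{-(n-1)/2})$ faces of all dimensions together. The constant depends only on $n$, and the order cannot be improved even if self-polarity is given up. Moreover, for each individual set the number of flags of our approximation is within a power of $\log(1/\delta)$ of the least number attained by any polyhedral approximation. As an example we find the exact exponent for the cone of positive semidefinite matrices.
\end{abstract}

\section{Introduction}\label{sec1}

The cost of replacing a convex set by a polyhedron is governed by the number of faces of the polyhedron. Dudley \cite{Dud74} and Bronshtein and Ivanov \cite{BI75} show that a convex body of unit diameter in $\R^n$ lies within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-(n-1)/2})$ facets, and of another one with as many vertices. Whether a single polytope can meet this bound for its faces of all dimensions was settled only much later by Arya, Arya, da Fonseca and Mount \cite{AAFM22}.

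For unbounded sets Dörfler and Löhne \cite{DL23} propose to measure the error between the homogenizations of the two sets. Their homogeneous $\delta$-approximations are compatible with polarity: if $P$ approximates $C$ and both contain the origin, then $P^\circ$ approximates $C^\circ$ with the same error. Now let $C$ be \emph{self-polar}, i.e.\ $C=-C^\circ$. Then $P$ and $-P^\circ$ are equally good approximations of the same set, and one would like them to coincide. In conic terms, a self-dual cone is to be approximated by a self-dual polyhedral cone. The second-order and semidefinite cones are self-dual, and for a conic program over such a cone the requirement means that approximating and dualizing commute. It also means that one list of vectors describes the approximation both by generators and by inequalities.

Self-dual polyhedral cones are studied by Barker and Foran \cite{BF76} and by Gouveia and Lourenço \cite{GL23}. Lovász \cite{Lov83} uses self-polar polytopes to bound chromatic numbers. Jensen \cite{Jen19} develops their theory, including ways of enlarging a polytope to a self-polar one. Self-dual cones also correspond to spherical convex bodies of constant width $\pi/2$, see \cite{HN17}. Han conjectures that every such body in the $n$-sphere is a limit of polytopes of constant width $\pi/2$ and proves this for $n=2$, see \cite{Han24}. We know of no published bound on the size of self-polar approximations in general dimension. The difficulty is that vertices and facets cannot be chosen separately. Each vertex prescribes a facet, the facets intersect in new vertices, and these prescribe further facets.

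Here, we prove that self-polarity does not increase the order of the size. Every self-polar set in $\R^n$ has a self-polar homogeneous $\delta$-approximation with $O(\delta^{-(n-1)/2})$ faces in total (Theorems \ref{ThMain} and \ref{ThSets}). No smoothness is assumed and no logarithmic factor is lost. In addition, each facet of the homogenized approximation has a bounded number of extreme rays, and each extreme ray lies in a bounded number of facets. This is the sharp quantitative form of Han's conjecture in every dimension. The construction also adapts to the set. Up to a power of $\log(1/\delta)$ it has no more flags than the best approximation of that set, self-polar or not (Theorem \ref{ThInst}).

Several ideas are taken from earlier work. From \cite{AAFM22} we borrow the reciprocity between the volumes of Macbeath regions of a body and of its polar, the resulting count of regions of given volume, and the arrangement of the regions in layers of quadratically decreasing width. Nets in the Hilbert metric are used for approximation in \cite{AM26}, and Vernicos and Walsh \cite{VW21} relate the volume growth of this metric to numbers of flags. The new step is a displacement of such a net that is odd under duality. It makes the orthogonality relation local on the entire dual cone of the net. As a consequence, the creation of new vertices described above multiplies the size only by a constant.

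Notation and a few classical facts are collected in Section \ref{sec2}. In Section \ref{sec3} we complete a finite set of vectors to a self-dual cone and identify a condition under which the result has linear size. Section \ref{sec4} provides estimates in the interior of a self-dual cone. They are used in Section \ref{sec5} to construct a set satisfying this condition and to prove the main results.

\section{Preliminaries}\label{sec2}

Throughout, $n\geq2$ and $m=n+1$. We write $\cl$, $\interior$, $\conv$, $\cone$ and $\vol$ for closure, interior, convex hull, conical hull and volume, $B$ for the Euclidean unit ball, $e_1,\dots,e_m$ for the standard basis of $\R^m$ and $d(x,C)$ for the Euclidean distance from $x$ to $C$. The \emph{polar} and the \emph{dual cone} of a set $C$ are
\[
C^\circ=\{y\mid \forall x\in C\colon x\T y\leq1\},\qquad C^+=\{y\mid\forall x\in C\colon x\T y\geq0\}.
\]
The \emph{truncated Hausdorff distance} $\thd(K_1,K_2)$ of closed convex cones is the Hausdorff distance of $K_1\cap B$ and $K_2\cap B$. By \cite[Theorem 1]{WW67},
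\begin{equation}\label{EqWW}
\thd(K_1^+,K_2^+)=\thd(K_1,K_2).
\end{equation}
The \emph{homogenization} of a convex set $C\subseteq\R^n$ is $\homog C=\cl\cone(C\times\{1\})\subseteq\R^m$. It determines $\cl C$. Following \cite{DL23}, a polyhedron $P$ is a \emph{homogeneous $\delta$-approximation} of $C$ if $\thd(\homog P,\homog C)\leq\delta$. If $0\in C$, then \cite[Proposition 3.8]{DL23} states that
\begin{equation}\label{EqHom}
(\homog C)^+=\homog(-C^\circ).
\end{equation}

Let $Q\subseteq\R^m$ be a pointed polyhedral cone with nonempty interior. A \emph{flag} of $Q$ is a chain $F_1\subseteq\dots\subseteq F_{m-1}$ of faces with $\dim F_i=i$, and $f(Q)$ is the number of flags. Every face other than $\{0\}$ and $Q$ occurs in a flag, so $Q$ has at most $nf(Q)+2$ faces. Barycentric subdivision splits $Q$ into $f(Q)$ simplicial cones.

Constants depend only on $m$ unless further parameters are indicated. We write $\alpha\lesssim\beta$ if $\alpha\leq c\beta$ for a positive constant $c$, and $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$. Convex bodies $M,M'\subseteq\R^m$ that are symmetric about the origin satisfy
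\begin{gather}
\vol M\cdot\vol M^\circ\asymp1,\label{EqV1}\\
M\subseteq M',\quad \vol M'\leq\beta\vol M\quad\Longrightarrow\quad M'\subseteq m\beta M.\label{EqV2}
\end{gather}
The first relation follows from John's theorem. For the second, let $\mu z\in M'$ with $\mu>0$ and $z$ on the boundary of $M$. Take the central section of $M$ parallel to a supporting hyperplane at $z$. It is the largest among the parallel sections by Brunn's theorem. So the double pyramid over it with apexes $\pm\mu z$, which lies in $M'$, has volume at least $\mu\vol M/m$. We also use Minkowski's theorem that a $k$-dimensional convex body $S$ with centroid $y$ contains $y-(w-y)/k$ for every $w\in S$. See \cite{Sch14} for these classical results.

\section{Self-polar sets and self-dual completion}\label{sec3}

We first translate the approximation problem into one about cones. Afterwards we study a procedure that produces self-dual polyhedral cones.

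\begin{definition}
A set $C\subseteq\R^n$ is \emph{self-polar} if $C=-C^\circ$. A cone $K\subseteq\R^m$ is \emph{self-dual} if $K=K^+$. A set $G\subseteq\R^m$ is \emph{acute} if $G\subseteq G^+$.
\end{definition}

The sign is needed because only the unit ball equals its polar. In \cite{Jen19} such sets are called negatively self-polar. By \eqref{EqHom}, a closed convex set containing the origin is self-polar if and only if its homogenization is self-dual. A self-dual cone contains no line and therefore has nonempty interior.

\begin{example}
The set $C=\{x\in\R^2\mid x_2\geq x_1^2/2\}$ is self-polar. Indeed, for $y_2>0$ the minimum of $x\T y$ over $C$ is $-y_1^2/(2y_2)$, which is at least $-1$ exactly if $y\in C$. For $y\neq0$ with $y_2\leq0$ there is no lower bound. Every polyhedron has infinite Hausdorff distance from $C$, so the passage to homogenizations is essential.
\end{example}

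\begin{proposition}\label{PropRed}
Let $K,Q\subseteq\R^m$ be self-dual cones.
\begin{enumerate}[label=(\roman*)]
\item It holds $\thd(K,Q)=\max\{d(z,K)\mid z\in Q\cap B\}$.
\item Let $K=\homog C$ for a self-polar set $C$, let $Q$ be polyhedral and $\thd(K,Q)\leq\delta<1$. Then $C$ has a self-polar homogeneous $3\delta$-approximation $P$ such that $\homog P$ is congruent to $Q$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The projection of $z\in B$ onto $K$ lies in $B$. Together with Moreau's decomposition this gives
\[
d(z,K\cap B)=d(z,K)=\max\{-w\T z\mid w\in K\cap B\}.
\]
The same holds with $Q$ in place of $K$. Thus both suprema in the definition of the Hausdorff distance equal the maximum of $-w\T z$ over $w\in K\cap B$ and $z\in Q\cap B$.

(ii) Since $0\in C$, we have $e_m\in K$. Normalizing the projection of $e_m$ onto $Q$ yields a unit vector $u\in Q$ with $\norm{u-e_m}\leq2\delta$. There is a rotation $U$ with $Uu=e_m$ and $\norm{U-I}\leq2\delta$. The cone $UQ$ is self-dual and $\thd(UQ,K)\leq3\delta$. It contains $e_m$ and hence lies in the halfspace $x_m\geq0$. Therefore it is the homogenization of the polyhedron $P=\{x\mid (x,1)\in UQ\}$, which contains the origin. By \eqref{EqHom}, $P$ is self-polar.
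\end{proof}

Barker and Foran \cite{BF76} show by a maximality argument that every acute cone lies in a self-dual one. Algorithm \ref{Alg1} is a finite form of this enlargement. It uses the $J=2^m$ closed orthants $O_1,\dots,O_J$ of $\R^m$.

\begin{algorithm}[ht]
\caption{Self-dual completion}\label{Alg1}
\KwIn{a nonempty finite acute set $G\subseteq\R^m\setminus\{0\}$}
\KwOut{a self-dual polyhedral cone $Q$ with $G\subseteq Q\subseteq G^+$}
$G_0\leftarrow G$\;
\For{$j=1$ \KwTo $J$}{
$G_j\leftarrow G_{j-1}\cup\{\text{unit vectors on the extreme rays of }G_{j-1}^+\cap O_j\}$\;
}
$Q\leftarrow\cone G_J$\;
\end{algorithm}

Each iteration converts inequalities into generators, an operation that in general raises their number to a power growing with $m$. The following quantity measures how far this can happen.

\begin{definition}
Let $G\subseteq\R^m\setminus\{0\}$ be finite and acute. A \emph{chain of length $l\geq0$} is a sequence $z_0,\dots,z_l$ in $G^+\setminus\{0\}$ with $z_{i-1}\T z_i=0$ for $i=1,\dots,l$. Two vectors are \emph{$k$-linked} if they are the ends of a chain of length at most $k$. We denote by $\nu_G(k)$ the largest number of elements of $G$ that are $k$-linked to one vector of $G^+\setminus\{0\}$.
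\end{definition}

Chains may pass through arbitrary points of $G^+$. They thereby account in advance for every vector the algorithm might create.

\begin{theorem}\label{ThComp}
Algorithm \ref{Alg1} returns a self-dual polyhedral cone $Q$ with $G\subseteq Q\subseteq G^+$. If $\nu_G(J+1)\leq\nu$, then there is $c=c(m,\nu)$ such that $f(Q)\leq c|G|$, every facet of $Q$ has at most $c$ extreme rays, and every extreme ray lies in at most $c$ facets.
\end{theorem}
\begin{proof}
The vectors added in iteration $j$ belong to $G_{j-1}^+$ and to a common orthant. By induction every $G_j$ is acute, whence $G\subseteq Q\subseteq Q^+\subseteq G^+$. A vector $y\in Q^+$ lies in some $O_j$ and thus in $G_{j-1}^+\cap O_j$. This cone is pointed and polyhedral, so $y\in\cone G_j\subseteq Q$. Hence $Q=Q^+$.

All $G_j$ lie in $G^+\setminus\{0\}$, and chains will always refer to the input $G$. Let $\nu_j(k)$ be the largest number of elements of $G_j$ that are $k$-linked to one vector. A vector $w\in G_j\setminus G_{j-1}$ is determined up to sign by $m-1$ linearly independent elements of $G_{j-1}\cup\{e_1,\dots,e_m\}$ orthogonal to it. If $w$ is $k$-linked to $z$, then those taken from $G_{j-1}$ are $(k+1)$-linked to $z$. Consequently,
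\[
\nu_j(k)\leq\nu_{j-1}(k)+2\bigl(\nu_{j-1}(k+1)+m\bigr)^{m-1}.
\]
By induction, $\nu_j(1)\leq\nu_j(J+1-j)$ is bounded in terms of $m$ and $\nu$ for all $j\leq J$. Furthermore, $w$ is one of the vectors $\pm e_i$ or orthogonal to an element of $G_{j-1}$. This gives
\[
|G_j|\leq\bigl(1+\nu_j(1)\bigr)|G_{j-1}|+2m,
\]
so $|G_J|/|G|$ is bounded in terms of $m$ and $\nu$ as well.

The facets of $Q$ are the sets $\{x\in Q\mid z\T x=0\}$, where $z$ generates an extreme ray of $Q^+=Q$. Thus there are at most $|G_J|$ facets, each has at most $\nu_J(1)$ extreme rays, and each extreme ray lies in at most $\nu_J(1)$ facets. In a flag, $F_i$ is the smallest face containing $F_{i-1}$ and one further extreme ray. Hence a flag is determined by its facet and a sequence of $m-2$ extreme rays of this facet, and $f(Q)\leq|G_J|\,\nu_J(1)^{m-2}$.
\end{proof}

\begin{remark}
Suppose $G$ generates a cone inside a self-dual cone $K$ at distance at most $\delta$. For spectrahedral shadows such a set is delivered by the algorithm in \cite{DL23}. Then $\thd(Q,K)\leq\delta$ by \eqref{EqWW} and Proposition \ref{PropRed}(i). So the mere existence of self-dual approximations is easy. However, an acute set of this kind need not satisfy any bound on $\nu_G$, since arbitrarily many of its elements may lie on one facet. The remainder of the article is devoted to obtaining such a bound.
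\end{remark}

\section{Conjugate points in a self-dual cone}\label{sec4}

From now on $K\subseteq\R^m$ is a self-dual cone, and $x\preceq y$ means $y-x\in K$. All constants are independent of $K$. We start by choosing an axis.

\begin{proposition}\label{PropAxis}
Let $r=(m+1)^{-1/2}$.
\begin{enumerate}[label=(\roman*)]
\item There is a unit vector $a$ with $a\T x\geq r\norm{x}$ for all $x\in K$. In particular, $a+rB\subseteq K$.
\item Let $a$ be such a vector, $Q$ a closed convex cone with $\thd(Q,K)\leq\delta\leq r/4$, and $\theta=2\delta/r^2$. Then all $v\in Q\setminus\{0\}$ and $x\in K$ satisfy
\[
a\T v>0,\qquad v+\theta(a\T v)a\in K,\qquad x+\theta(a\T x)a\in Q.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $z$ be the point of least norm in the convex hull of the unit vectors of $K$. It is a convex combination of $m+1$ of them with weights $\mu_i$. As $K$ is acute, $\norm{z}^2\geq\sum\mu_i^2\geq r^2$. Minimality gives $z\T x\geq\norm{z}^2$ for all unit vectors $x\in K$. Take $a=z/\norm{z}$. Then $a+rB\subseteq K^+=K$.

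(ii) By \eqref{EqWW}, a unit vector $w$ of $Q$ or of $Q^+$ has distance at most $\delta$ from $K$. Hence $a\T w\geq r(1-\delta)-\delta\geq r/2$. For $v\in Q$ we obtain $d(v,K)\leq\delta\norm{v}\leq r\theta\,a\T v$, and the second claim follows from $a+rB\subseteq K$. For $x\in K$ and a unit vector $w\in Q^+$ we have
\[
x\T w\geq-\delta\norm{x}\geq-\delta\,a\T x/r\geq-\theta(a\T x)(a\T w),
\]
which is the third claim.
\end{proof}

Fix such a vector $a$ and let $D=\{x\in\interior K\mid a\T x=1\}$. The \emph{depth} of $x\in K$ is
\[
\lambda(x)=\max\{t\mid ta\preceq x\}=\min\{x\T y\mid y\in\cl D\}.
\]
For $x\in\interior K$ we further define
\[
M(x)=\{z\mid -x\preceq z\preceq x\},\qquad\varphi(x)=\bigl(\vol M(x)\bigr)^{1/m},\qquad\tau(x)=\log\frac{\varphi(x)}{\sqrt{\lambda(x)}}.
\]
The set $M(x)$ is the Macbeath region of $x$ moved to the origin. It is a symmetric convex body, contained in $\norm{x}B$ because $(x-z)\T(x+z)\geq0$. We call $\tau(x)$ the \emph{type} of $x$. For a circular cone with axis $a$ the type is bounded on $D$. It is large and positive near flat parts of the boundary, and large and negative near corners.

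Distances in $\interior K$ are measured in Thompson's metric \cite{Tho63},
\[
\rho(x,y)=\min\{s\geq0\mid e^{-s}x\preceq y\preceq e^sx\}.
\]
The functions $\lambda$ and $\varphi$ are monotone with respect to $\preceq$ and positively homogeneous. Therefore $\log\lambda$ and $\log\varphi$ are $1$-Lipschitz with respect to $\rho$, and in particular continuous. For $x\in D$ we have $\norm{x}\leq1/r$ and thus $\lambda(x)a\preceq x\preceq r^{-2}a$. With $rB\subseteq M(a)\subseteq B$ this yields $\lambda(x)\lesssim\varphi(x)\lesssim1$, that is,
\begin{equation}\label{EqType}
|\tau(x)|\leq\tfrac12\log\bigl(1/\lambda(x)\bigr)+c\qquad\text{for }x\in D.
\end{equation}

\begin{definition}
Points $x,y\in D$ are \emph{$A$-conjugate} if $x\T y\leq A\varphi(x)\varphi(y)$.
\end{definition}

If $x,y$ are $A$-conjugate and $x'\in D$ satisfies $\rho(x,x')\leq1$, then $x',y$ are $e^2A$-conjugate. The next result shows that conjugate points exist, are unique up to bounded distance, and have comparable depths and opposite types. Up to scaling, the point $x^\sharp$ in (ii) is the image of $x$ under Vinberg's duality map \cite{Vin63}.

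\begin{proposition}\label{PropConj}
There are constants $c_0,A_0>0$, and for every $A>0$ a constant $R=R(A)\geq0$, such that the following hold:
\begin{enumerate}[label=(\roman*)]
\item $x\T y\geq c_0\varphi(x)\varphi(y)$ for all $x,y\in D$,
\item every $x\in D$ is $A_0$-conjugate to some $x^\sharp\in D$,
\item if $x,y$ are $A$-conjugate, then
\[
x\T y\leq e^R\lambda(x),\qquad e^{-R}\leq\lambda(x)/\lambda(y)\leq e^R,\qquad|\tau(x)+\tau(y)|\leq R,
\]
\item if $y$ and $y'$ are both $A$-conjugate to $x$, then $\rho(y,y')\leq R$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $z\in M(x)$ and $w\in M(y)$ we have
\[
2(x\T y-z\T w)=(x-z)\T(y+w)+(x+z)\T(y-w)\geq0.
\]
Hence
\begin{equation}\label{EqIncl}
M(y)\subseteq(x\T y)M(x)^\circ.
\end{equation}
Taking volumes and using \eqref{EqV1} proves (i).

Let $S=\{w\in K\mid x\T w=1\}$, a convex body of dimension $m-1$. By self-duality, $z\in M(x)$ if and only if $|z\T w|\leq1$ for all $w\in S$. Thus $M(x)^\circ=\conv(S\cup-S)$. The centroid $y$ of $S$ lies in $\interior K$, and Minkowski's theorem gives $0\preceq w\preceq my$ for $w\in S$. It follows that $M(x)^\circ\subseteq mM(y)$. By \eqref{EqV1}, $\varphi(x)\varphi(y)\gtrsim1=x\T y$. Since this inequality is homogeneous in $y$, the point $x^\sharp=y/(a\T y)$ satisfies (ii).

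Now let $x,y$ be $A$-conjugate. By \eqref{EqV1}, the volumes of the two sides of \eqref{EqIncl} differ by a factor $\lesssim A^m$. So \eqref{EqV2} yields $(x\T y)M(x)^\circ\subseteq A'M(y)$ with $A'=A'(m,A)$. As $S\subseteq M(x)^\circ$, we obtain
\begin{equation}\label{EqDom}
(x\T y)\,w\preceq A'(x\T w)\,y\qquad\text{for all }w\in K.
\end{equation}
Choose $w\in\cl D$ with $x\T w=\lambda(x)$ and take the inner product with $a$. This shows
\[
\lambda(x)\leq x\T y\leq A'\lambda(x),
\]
and the same holds with $\lambda(y)$ by symmetry. In view of (i), the four numbers $\lambda(x)$, $\lambda(y)$, $x\T y$ and $\varphi(x)\varphi(y)$ agree up to factors depending on $m$ and $A$. This is (iii). In the situation of (iv) we have $x\T y'\leq A'\lambda(x)\leq A'x\T y$. Then \eqref{EqDom} with $w=y'$ gives $y'\preceq A'^2y$, and $y\preceq A'^2y'$ follows in the same way.
\end{proof}

A set $X\subseteq D$ is \emph{separated} if $\rho(x,x')\geq1$ for all distinct $x,x'\in X$. The second part of the following proposition says that points of unusual type are exponentially rare. It is a conic version of the count of caps by volume in \cite{AAFM22}.

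\begin{proposition}\label{PropCount}
Let $X\subseteq D$ be separated and $s\geq0$.
\begin{enumerate}[label=(\roman*)]
\item For $y\in\interior K$, at most $(4e^{2s})^m$ points $x\in X$ satisfy $\rho(x,y)\leq s$.
\item For $t>0$ and $b\geq1$, at most $c(m,b)\,t^{-(m-2)/2}e^{-ms}$ points $x\in X$ satisfy $t/b\leq\lambda(x)\leq bt$ and $|\tau(x)|\geq s$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider the cells
\[
W(x)=x+\tfrac13M(x)=\{z\mid\tfrac23x\preceq z\preceq\tfrac43x\}
\]
of volume $3^{-m}\varphi(x)^m$. If $W(x)$ and $W(x')$ meet, then $\rho(x,x')\leq\log2<1$. So the cells of the points of $X$ are disjoint. If $\rho(x,y)\leq s$, then $W(x)\subseteq\frac43e^sM(y)$ and $\varphi(x)\geq e^{-s}\varphi(y)$. Comparing volumes proves (i).

For (ii) we first count the points with $\tau(x)\geq s$, allowing any real $s$. Let $T=\{z\in K\mid a\T z\leq2\}\subseteq(2/r)B$. The cells of these points lie in $T\setminus(2bt\,a+K)$. If $bt\leq1$, the removed part of $T$ is a translate of $(1-bt)T$. So in any case the remainder has volume at most $mbt\vol T$. Each cell has volume at least $3^{-m}(t/b)^{m/2}e^{ms}$, and the bound follows.

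Let $X'$ be the set of those points in (ii) with $\tau(x)\leq-s$, and let $R=R(A_0)$. For $x\in X'$, Proposition \ref{PropConj}(iii) shows that $\tau(x^\sharp)\geq s-R$ and that $\lambda(x^\sharp)$ is within a factor $be^R$ of $t$. By the first case, the separated subsets of $\{x^\sharp\mid x\in X'\}$ obey a bound of the claimed form. Let $Y$ be a maximal one. Every $x\in X'$ is $e^2A_0$-conjugate to some $y\in Y$. By Proposition \ref{PropConj}(iv) and part (i), only a bounded number of points of $X'$ belong to the same $y$.
\end{proof}

\section{Constructing self-polar homogeneous \texorpdfstring{$\delta$}{delta}-approximations}\label{sec5}

We now build the input for Algorithm \ref{Alg1}. It is a separated set close to the boundary of $K$ whose points are pushed outwards or pulled inwards according to their type. The constants are chosen in the following order. Let $R_1=R(e^2A_0)$ and $\kappa=2R_1$. Fix $\gamma\geq0$ with
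\begin{equation}\label{EqGamma}
\sigma e^{\sigma/2}\leq c_0e^{\sigma-\kappa}+2\gamma\qquad\text{for all }\sigma\geq0,
\end{equation}
and set
\[
\gamma'=(R_1+\gamma+2)e^{R_1},\qquad\Lambda=6\gamma',\qquad\varepsilon_0=\tfrac12e^{-R_1}.
\]
Note that $\Lambda\geq2$. For $0<\varepsilon\leq\varepsilon_0$ define
\[
h(s)=\frac{\varepsilon}{1+s^2/\Lambda^2},\qquad\psi(s)=\int_0^sh=\varepsilon\Lambda\arctan(s/\Lambda).
\]
The function $h$ is even, $\psi$ is odd, $h\leq\varepsilon$ and $|\psi|\leq2\Lambda\varepsilon$. From $|h'|\leq h/\Lambda$ we get
\begin{equation}\label{EqSlow}
h(s')\leq e^{|s-s'|/\Lambda}h(s)\leq e^{|s-s'|/2}h(s).
\end{equation}
We abbreviate $h_x=h(\tau(x))$ and $\psi_x=\psi(\tau(x))$. The number $h_x$ is the depth at which a point of this type is selected, and $\psi_x$ is the amount by which it is moved. Accordingly, let
\[
Z=\{x\in D\mid e^{-\kappa}h_x\leq\lambda(x)\leq e^\kappa h_x\},\qquad x[s]=a+e^s(x-a).
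\]

\begin{algorithm}[ht]
\caption{Self-dual approximation of a self-dual cone}\label{Alg2}
\KwIn{a self-dual cone $K\subseteq\R^m$, parameter $0<\varepsilon\leq\varepsilon_0$}
\KwOut{a self-dual polyhedral cone $Q$ with $\thd(Q,K)\lesssim\varepsilon$}
$X\leftarrow$ a maximal separated subset of $Z$\;
$G\leftarrow\{x[\psi_x-\gamma h_x]\mid x\in X\}$\;
$Q\leftarrow$ output of Algorithm \ref{Alg1} for the input $G$\;
\end{algorithm}

The analysis rests on two elementary observations. For $x,y\in D$ we have $(x-a)\T(y-a)=x\T y-1$ and therefore
\begin{equation}\label{EqProd}
x[s]\T y[s']=1-e^{s+s'}(1-x\T y)\geq1-e^{s+s'-x\T y}.
\end{equation}
Next, let $x,y\in Z$, $\sigma=\tau(x)+\tau(y)$ and $\mu=\sqrt{h_xh_y}$. Since $\psi$ is odd,
\begin{equation}\label{EqInt}
\psi_x+\psi_y=\int_{-\tau(y)}^{\tau(x)}h.
\end{equation}
This number has the sign of $\sigma$. The interval of integration has length $|\sigma|$, and $h$ takes the values $h_x$ and $h_y$ at its ends. Thus \eqref{EqSlow} and the definition of $Z$ imply
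\begin{equation}\label{EqTwo}
\begin{gathered}
|\psi_x+\psi_y|\leq|\sigma|e^{|\sigma|/2}\mu,\qquad2\mu\leq h_x+h_y\leq2e^{|\sigma|/2}\mu,\\
\varphi(x)\varphi(y)=e^\sigma\sqrt{\lambda(x)\lambda(y)}\geq e^{\sigma-\kappa}\mu.
\end{gathered}
\end{equation}

\begin{proposition}\label{PropNet}
Every separated subset of $Z$ has $\lesssim\varepsilon^{-(m-2)/2}$ elements. In particular, the set $X$ in Algorithm \ref{Alg2} exists and is finite. The set $G$ is acute.
\end{proposition}
\begin{proof}
If $x\in Z$ and $j\leq|\tau(x)|<j+1$, then $\lambda(x)$ is within a factor $e^{\kappa+1}$ of $h(j)$. By Proposition \ref{PropCount}(ii) the number of elements is
\[
\lesssim\sum_{j=0}^\infty h(j)^{-(m-2)/2}e^{-mj}\leq\varepsilon^{-(m-2)/2}\sum_{j=0}^\infty(1+j^2)^{m/2}e^{-mj}\lesssim\varepsilon^{-(m-2)/2}.
\]
By \eqref{EqProd}, $G$ is acute if $\psi_x+\psi_y-\gamma(h_x+h_y)\leq x\T y$ for all $x,y\in X$. For $\sigma\leq0$ the left hand side is not positive. For $\sigma>0$ we use \eqref{EqTwo}, \eqref{EqGamma} and Proposition \ref{PropConj}(i) to bound it by
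\[
(\sigma e^{\sigma/2}-2\gamma)\mu\leq c_0e^{\sigma-\kappa}\mu\leq c_0\varphi(x)\varphi(y)\leq x\T y.\qedhere
\]
\end{proof}

\begin{definition}
A point $y\in Z$ is a \emph{label} of $z\in\R^m$ if $z$ is a positive multiple of $y[s]$ for some $s\leq\psi_y+\gamma'h_y$.
\end{definition}

Each $x\in X$ is a label of the element of $G$ that it generates. We show that the dual cone of $G$ extends only slightly further than $G$, where the excess is measured by the local quantity $h_y$.

\begin{proposition}\label{PropLabel}
The set $G$ is nonempty. Every $z\in G^+\setminus\{0\}$ is a positive multiple of $a$ or has a label. In particular, $a\T z>0$ and $d(z,K)\lesssim\varepsilon\norm{z}$.
\end{proposition}
\begin{proof}
Let $w$ be a boundary point of $K$ with $a\T w=1$. For $0<t\leq1$ the point $y_t=(1-t)w+ta\in D$ has depth $t$. We have $h_{y_1}\leq\varepsilon<1$, while \eqref{EqType} shows $h_{y_t}>t$ for small $t$. By continuity, the open segment between $w$ and $a$ contains a point $y$ with $\lambda(y)=h_y$. Hence $Z$ and $G$ are nonempty. Since $a\T g=1$ for $g\in G$, no negative multiple of $a$ lies in $G^+$.

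Let $z\in G^+$ not be a multiple of $a$. By the above we can write
\[
z=\alpha a+\beta(y-a)\qquad\text{with }\alpha\in\R,\ \beta>0,\ y\in D,\ \lambda(y)=h_y.
\]
Proposition \ref{PropConj}(iii) and \eqref{EqSlow} show that both $\lambda(y^\sharp)$ and $h_{y^\sharp}$ are within a factor $e^{R_1}$ of $h_y$. So $y^\sharp\in Z$. By maximality there is $x\in X$ with $\rho(x,y^\sharp)\leq1$, and $x,y$ are $e^2A_0$-conjugate. Therefore $|\tau(x)+\tau(y)|\leq R_1$ and $x\T y\leq e^{R_1}h_y\leq1/2$. From \eqref{EqSlow} and \eqref{EqInt} we obtain
\[
h_x\leq e^{R_1}h_y,\qquad\psi_x\geq-\psi_y-R_1e^{R_1}h_y.
\]
Now we use $z\T x[\psi_x-\gamma h_x]\geq0$ and the inequality $1-u\geq e^{-2u}$ for $0\leq u\leq1/2$:
\[
\frac\alpha\beta\geq e^{\psi_x-\gamma h_x}(1-x\T y)\geq e^{\psi_x-\gamma h_x-2x\T y}\geq e^{-\psi_y-\gamma'h_y}.
\]
Thus $\alpha>0$ and $z=\alpha\,y[s]$ with $s=\log(\beta/\alpha)\leq\psi_y+\gamma'h_y$, so $y$ is a label of $z$. If $s\leq0$, then $z\in K$. Otherwise $0<s\leq(2\Lambda+\gamma')\varepsilon$, and $\alpha=a\T z\leq\norm{z}$ gives
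\[
d(z,K)\leq\alpha\norm{y[s]-y}\leq\alpha(e^s-1)/r\lesssim\varepsilon\norm{z}.\qedhere
\]
\end{proof}

The next proposition is the purpose of the displacement.

\begin{proposition}\label{PropLink}
There is a constant $A_1$ such that any labels of two orthogonal vectors are $A_1$-conjugate. Consequently, $\nu_G(k)\leq c(m,k)$ for every $k$.
\end{proposition}
\begin{proof}
Let $x$ and $y$ be labels of orthogonal vectors, and let $\sigma$ and $\mu$ be as in \eqref{EqTwo}. By \eqref{EqProd},
\begin{equation}\label{EqOrth}
0<x\T y\leq\psi_x+\psi_y+\gamma'(h_x+h_y).
\end{equation}
Assume $\sigma\leq-\Lambda$. Consider the subinterval of length $\Lambda$ at that end of the interval in \eqref{EqInt} where $h$ is larger. On it, $h\geq e^{-1}\max\{h_x,h_y\}$ by \eqref{EqSlow}. Hence
\[
\psi_x+\psi_y\leq-\frac{\Lambda}{2e}(h_x+h_y)=-\frac3e\gamma'(h_x+h_y),
\]
which contradicts \eqref{EqOrth}. So $\sigma>-\Lambda$. Inserting \eqref{EqTwo} into \eqref{EqOrth} yields
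\[
x\T y\leq(|\sigma|+2\gamma')e^{|\sigma|/2}\mu\leq(|\sigma|+2\gamma')e^{|\sigma|/2-\sigma+\kappa}\,\varphi(x)\varphi(y).
\]
The factor in front of $\varphi(x)\varphi(y)$ is bounded on $\sigma>-\Lambda$. We let $A_1$ be its supremum and set $R_2=R(A_1)$.

By Proposition \ref{PropLabel} no nonzero vector of $G^+$ is orthogonal to $a$. So all members of a chain of positive length have labels. Consecutive labels are $A_1$-conjugate, and by Proposition \ref{PropConj}(iv) labels two steps apart have distance at most $R_2$. Let distinct elements of $G$, generated by $x,x'\in X$, be joined to a vector $z$ by chains of length at most $k$ and of equal parity. Then they are joined to each other by a chain of even length at most $2k$. Using $x$ and $x'$ as the labels of its ends we find $\rho(x,x')\leq kR_2$. There are two parities, so Proposition \ref{PropCount}(i) gives $\nu_G(k)\leq2(4e^{2kR_2})^m$.
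\end{proof}

\begin{theorem}\label{ThMain}
For every $m\geq3$ there is a constant $c$ with the following property. For every self-dual cone $K\subseteq\R^m$ and every $\delta\in(0,1]$ there is a self-dual polyhedral cone $Q$ with
\[
\thd(Q,K)\leq\delta\qquad\text{and}\qquad f(Q)\leq c\,\delta^{-(m-2)/2}.
\]
Every facet of $Q$ has at most $c$ extreme rays, and every extreme ray lies in at most $c$ facets.
\end{theorem}
\begin{proof}
Run Algorithm \ref{Alg2} with $\varepsilon=c_1\delta$, where $0<c_1\leq\varepsilon_0$ is a constant. By Propositions \ref{PropNet} and \ref{PropLabel}, $G$ is a valid input for Algorithm \ref{Alg1}. Theorem \ref{ThComp} and Proposition \ref{PropLink} show that $Q$ is self-dual, has the stated incidence bounds, and satisfies
\begin{equation}\label{EqSize}
f(Q)\lesssim|X|\lesssim\varepsilon^{-(m-2)/2}.
\end{equation}
Since $Q\subseteq G^+$, Propositions \ref{PropLabel} and \ref{PropRed}(i) give $\thd(Q,K)\lesssim\varepsilon$. For small enough $c_1$ this distance is at most $\delta$.
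\end{proof}

\begin{theorem}\label{ThSets}
For $\delta\in(0,1]$, every self-polar set $C\subseteq\R^n$ has a self-polar homogeneous $\delta$-approximation with $\lesssim\delta^{-(n-1)/2}$ faces. For $C=B$ and small $\delta$, every homogeneous $\delta$-approximation, self-polar or not, has $\gtrsim\delta^{-(n-1)/2}$ vertices.
\end{theorem}
\begin{proof}
Apply Theorem \ref{ThMain} to $\homog C$ with error $\delta/3$ and then Proposition \ref{PropRed}(ii). Distinct nonempty faces of the resulting polyhedron $P$ generate distinct faces of $\homog P$, which proves the upper bound.

Let $P$ be a homogeneous $\delta$-approximation of $B$. Proposition \ref{PropAxis}(ii) with $a=e_m$ shows $(1+\theta)^{-1}B\subseteq P\subseteq(1+\theta)B$. For every unit vector $u$ there is thus a vertex $v$ with $u\T v/\norm{v}\geq(1+\theta)^{-2}$. So the caps of angular radius $O(\sqrt\delta)$ around the directions of the vertices cover the unit sphere of $\R^n$. This requires $\gtrsim\delta^{-(n-1)/2}$ caps.
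\end{proof}

Many cones can be approximated at a better rate than the circular one, and Algorithm \ref{Alg2} achieves this rate without modification. Let $\Phi(K,\delta)$ be the least value of $f(Q)$ among all pointed polyhedral cones $Q$ with nonempty interior and $\thd(Q,K)\leq\delta$. Let $\Psd(K,\delta)$ be the least value among the self-dual ones. Finally, let $N(K,\delta)$ be the largest cardinality of a separated subset of $\{x\in D\mid\lambda(x)\geq\delta\}$. It is finite by Proposition \ref{PropCount}(i). The first inequality below is a discrete form of the comparison between flags and Hilbert volume in \cite{VW21}.

\begin{theorem}\label{ThInst}
There is a constant $\delta_0>0$ such that for every self-dual cone $K\subseteq\R^m$, every $0<\delta\leq\delta_0$ and $L=\log(1/\delta)$,
\[
L^{-m}N(K,\delta)\lesssim\Phi(K,\delta)\leq\Psd(K,\delta)\lesssim L^{4m}N(K,\delta).
\]
The last bound is met by the cone $Q$ of Theorem \ref{ThMain}. In particular, this cone satisfies $f(Q)\lesssim L^{5m}\,\Phi(K,\delta)$.
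\end{theorem}
\begin{proof}
We begin with the last inequality. Let $\varepsilon=c_1\delta$ and $x\in Z$. The definition of $Z$ and \eqref{EqType} give
\[
\lambda(x)\bigl(1+\log(1/\lambda(x))\bigr)^2\gtrsim\delta.
\]
For small $\delta_0$ this excludes $\lambda(x)<\delta^2$ and hence implies $\lambda(x)\gtrsim\delta/L^2$. The point $x'=(1-\delta)x+\delta a\in D$ has depth at least $\delta$, and
\[
(1-\delta)x\preceq x'\preceq\bigl(1+\delta/\lambda(x)\bigr)x.
\]
Thus $\rho(x,x')\leq2\log L+c$. A separated set attaining $N(K,\delta)$ contains a point at distance at most $1$ from $x'$. So $Z$ is covered by $N(K,\delta)$ balls of radius $2\log L+c+1$. Proposition \ref{PropCount}(i) yields $|X|\lesssim L^{4m}N(K,\delta)$, and \eqref{EqSize} applies.

For the first inequality let $Q'$ attain $\Phi(K,\delta)$. We use Proposition \ref{PropAxis}(ii) and may assume $\theta\leq1$. Subdivide $Q'$ into $f(Q')$ simplicial cones and scale their generators $v$ so that $a\T v=1$. Let $x\in D$ with $\lambda(x)\geq\delta$. Then $x+\theta a\in Q'$, so
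\[
x+\theta a=\sum_{i=1}^m\mu_iv_i,\qquad\mu_i\geq0,\qquad\sum_{i=1}^m\mu_i=1+\theta\leq2,
\]
for the generators $v_i$ of one simplicial cone. The points $u_i=v_i+\theta a$ satisfy $0\preceq u_i\preceq2r^{-2}a$ and $\sum\mu_iu_i=x+\theta(2+\theta)a$. Let $\hat\mu_i$ be the smallest of the numbers $\delta,2\delta,4\delta,\dots$ that is not less than $\mu_i$, and set $\hat x=\sum\hat\mu_iu_i$. From $\mu_i\leq\hat\mu_i\leq2\mu_i+\delta$ and $\delta a\preceq x$ we get
\[
x\preceq\hat x\preceq2x+c\,\delta a\preceq(2+c)x.
\]
Hence $\hat x\in\interior K$ and $\rho(x,\hat x)\lesssim1$. There are $\lesssim L^mf(Q')$ possible points $\hat x$. Proposition \ref{PropCount}(i) now gives $N(K,\delta)\lesssim L^mf(Q')$.
\end{proof}

We close by applying this to the cone underlying semidefinite programming.

\begin{example}
Let $K$ be the cone of positive semidefinite real symmetric $\ell\times\ell$-matrices, $\ell\geq2$, with the trace inner product. Then $m=\ell(\ell+1)/2$, and we may take $a=I/\sqrt\ell$. The depth of $x$ is $\sqrt\ell$ times its least eigenvalue. From $M(x)=x^{1/2}M(I)x^{1/2}$ we see that $\varphi(x)$ is a constant multiple of $(\det x)^{1/\ell}$. So all functions used in Algorithm \ref{Alg2} are explicit.

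Let $\omega$ be the measure with density $\varphi^{-m}$. Cells $W(x)$ have measure $\asymp1$, and $\rho$-balls of radius $2$ have measure $\lesssim1$. Put
\[
E(t)=\{z\in K\mid\tfrac23\leq a\T z\leq\tfrac43,\ \lambda(z)\geq t\}.
\]
For a separated set attaining $N(K,\delta)$, the cells are disjoint subsets of $E(2\delta/3)$ and the balls of radius $2$ cover $E(4\delta/3)$. Hence $\omega(E(4\delta/3))\lesssim N(K,\delta)\lesssim\omega(E(2\delta/3))$. In terms of the eigenvalues $\xi_1\geq\dots\geq\xi_\ell$, Weyl's integration formula gives $\omega$ a density proportional to
\[
\prod_{i<j}(\xi_i-\xi_j)\prod_i\xi_i^{-(\ell+1)/2}\leq\prod_i\xi_i^{(\ell+1)/2-i-1}.
\]
Let $k=\lfloor\ell/2\rfloor$. The negative ones among the numbers $(\ell+1)/2-i$ add up to $-k(\ell-k)/2$, and at most one of these numbers is zero. Integrating over $t\lesssim\xi_i\lesssim1$ shows $\omega(E(t))\lesssim t^{-k(\ell-k)/2}\log(1/t)$ for small $t$. Conversely, restrict the $k$ smallest eigenvalues to intervals whose positions, lengths and gaps are of order $t$, and the others to such intervals of order $1$. This shows
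\[
\omega(E(t))\gtrsim t^{k(k-1)/2-k(\ell+1)/2+k}=t^{-k(\ell-k)/2}.
\]
By Theorem \ref{ThInst}, both $\Phi(K,\delta)$ and $\Psd(K,\delta)$ equal
\[
\delta^{-\lfloor\ell^2/4\rfloor/2}
\]
up to powers of $\log(1/\delta)$. For $\ell=3$ we obtain a self-dual polyhedral approximation with $\delta^{-1}\log^{O(1)}(1/\delta)$ faces, whereas the worst-case order in this dimension is $\delta^{-2}$.
\end{example}

\section{Conclusions}

Exact self-polarity can be imposed on a homogeneous $\delta$-approximation without changing the optimal worst-case order $\delta^{-(n-1)/2}$ of its number of faces. For an individual set it increases the least number of flags by at most a power of $\log(1/\delta)$. Both statements follow from one construction, in which a net in Thompson's metric is displaced by an odd function of the type and then completed orthant by orthant. The constants grow very quickly with the dimension, and we make no claim about the practical efficiency of the procedure. We leave open whether the logarithmic factor between $\Phi$ and $\Psd$ can be removed, and whether a similar comparison holds for individual cones when only extreme rays are counted.

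\end{document}
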